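# Dominating Empirical Risk Minimization via Tilted Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training and distributionally robust optimization are often used in the hope of predicting better than empirical risk minimization (ERM) on clean data. Known improvements either choose the radius with knowledge of the data distribution or assume a model for it. Whether one procedure can improve on ERM at every distribution has remained open. We settle this question for least squares with bounded covariates and sub-Gaussian labels, with no linear model assumed. In dimension $d\ge3$ we construct an estimator whose expected risk is below that of ERM by at least order $n^{-2}$ at every nondegenerate distribution. When the signal is weak, it removes a constant fraction of the excess risk. No estimator has the first property when $d\le2$. In no dimension can it be obtained from adversarial training, Wasserstein or Kullback–Leibler robust optimization, ridge regression or the lasso, however the radius is tuned from the data. Finally, we extend the positive result to exponential families and, given a lower bound on the gradient noise, to all smooth strongly convex losses.

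## 1 Introduction

Given independent samples $z_1,\dots,z_n$ from an unknown distribution $P$, a learner seeks a parameter with small risk $L_P(\theta)=\mathbb E_P\,\ell(\theta,z)$. The default choice is ERM,
$$\hat\theta\in\arg\min_\theta\frac1n\sum_{i=1}^n\ell(\theta,z_i).$$
Robust optimization replaces this average by its worst case over perturbations of the data of radius $\varepsilon$. Besides protecting against attacks, the perturbations regularize the solution. One may therefore hope that a well-tuned radius lowers the clean risk $L_P$ as well.

The excess risk of ERM has order $1/n$. Lam [18] showed that procedures depending smoothly on the distribution cannot improve this leading term. At the next order there is room: a radius of order $1/n$ changes the risk by order $n^{-2}$. The sign of that change depends on $P$ [1], and Gotoh, Kim and Lim [13] showed that a suitable pessimistic or optimistic radius gives an improvement. Their radius depends on $P$, and they point out that calibrating it is difficult. This leaves the following question.

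> Can a single procedure, with no knowledge of $P$, improve on ERM at every $P$? If so, can robust optimization with a data-driven radius do it?

For least squares we answer both parts. When $d\ge3$, an explicit estimator $\tilde\theta$ satisfies
$$\mathbb E L_P(\tilde\theta)\le \mathbb E L_P(\hat\theta)-\frac{\kappa}{n(1+n\mu_P^2)},\qquad \mu_P^2=\mathbb E_P\big[\mathbb E[y|x]^2\big],$$
at every nondegenerate $P$ for all large $n$. This has the form of the James–Stein bound, but needs neither Gaussian noise, constant variance, nor a linear regression function. The dimension threshold is exact. The answer to the second part is negative for the standard robust methods, in every dimension. It is also negative for the classical James–Stein rule. All of these methods move $\hat\theta$ in the wrong direction, and tuning the distance moved cannot repair this.

Sections 2 and 3 give the setting and define dominance. Section 4 constructs the estimator, Section 5 gives the impossibility results, and Section 6 treats other losses. All proofs are in the appendix.

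### 1.1 Related work

**Robust optimization and ERM.** The closest works are [1, 13, 18], discussed above. Deng, Dwork, Wang and Zhang [9] computed the derivative of the adversarially trained solution with respect to the radius, which they call the adversarial influence function. Bartl et al. [3] obtained the Wasserstein analogue, and Sauldubois [21] gave higher-order sensitivity expansions. Our impossibility proof treats this derivative as a vector field on a family of distributions and studies its flow.

**Shrinkage.** Domination in dimension at least three is classical for Gaussian means [16] and Gaussian regression [2]. It extends to location families [6] and to several exponential families through versions of Stein's identity [15]. Fathi et al. [11] relax Gaussianity in high dimension under structural conditions on the noise. Hansen [14] obtains first-order gains in parametric models near the shrinkage target. None of these results compares risks at every distribution of a misspecified regression problem.

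**Admissibility.** Second-order admissibility was developed by Ghosh and Sinha [12] and by Levit [19]. Levit also studied nonparametric estimation of a mean, and the mean case of Section 6.1 should be read against that work. Our lower bounds use Blyth's method [5] in the form of Brown and Hwang [8], and reflect Brown's connection between admissibility and recurrence [7]. Our construction uses exponential tilting of the empirical distribution, as in Efron [10]. Its analysis uses a leave-one-out expansion, as in Stone [22].

## 2 Setup and Notation

Until Section 6, a sample is $z=(x,y)\in\mathbb R^d\times\mathbb R$ and $\ell(\theta,z)=\frac12(y-x^\top\theta)^2$. Covariates are bounded and scaled so that $|x|^2\le d$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $t_-=\max(-t,0)$.

For a distribution $Q$, let $H_Q=\mathbb E_Q xx^\top$ and $\theta_Q=H_Q^{-1}\mathbb E_Q xy$. The empirical distribution is $P_n$. The estimator $\hat\theta$ is the minimum-norm least squares solution, replaced by $0$ if its norm exceeds $n$. This convention makes its expected risk finite and, for large $n$, can only help it.

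Let $\mathcal T=\mathrm{Sym}_d\times\mathbb R^d$ and $T(z)=(xx^\top,xy)\in\mathcal T$. For $\eta=(A,c)\in\mathcal T$,
$$\langle\eta,T\rangle=x^\top Ax+y\,c^\top x .$$
Let $V_Q$ be the range of $\mathrm{Cov}_Q(T)$ and $\Pi_Q$ the orthogonal projection onto it.

We call $Q$ **nondegenerate** if $\langle(A,c),T\rangle$ can be $Q$-almost surely constant only when $c=0$. Equivalently, $\{0\}\times\mathbb R^d\subseteq V_Q$. In that case $H_Q\succ0$, and $\Pi_Q$ leaves the $c$-component unchanged. A sufficient condition is $\mathbb E_Q[\mathrm{Var}(y|x)\,xx^\top]\succ0$.

For $\lambda>0$, let $\mathcal P_\lambda$ consist of the nondegenerate $P$ with
$$\mathbb E_Pe^{\lambda y^2}\le2,\qquad H_P\succeq\lambda I,\qquad \mathrm{Cov}_P(T)\succeq\lambda I\ \text{ on }V_P .$$
Every nondegenerate distribution with sub-Gaussian labels belongs to some $\mathcal P_\lambda$. The positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $d$, $\lambda$ and the fixed choices $\chi,\nu$ of Section 4.

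## 3 Dominance

For an estimator $\tilde\theta$, write
$$\Delta_n(P)=\mathbb E L_P(\tilde\theta)-\mathbb E L_P(\hat\theta).$$

**Definition 3.1 (Dominance).** A sequence of estimators *dominates ERM* if, for every $\lambda>0$,
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P_\lambda}n^2\Delta_n(P)<0 .$$

The definition asks for a gain on the scale achieved by a radius chosen with knowledge of $P$. Uniformity excludes Hodges-type estimators, which hide large losses in shrinking sets. The estimator may not depend on $\lambda$, so it cannot move its losses just outside a known class.

One should expect the required sample size to depend on $\lambda$. For fixed $n$ and the class of all distributions, even the sample mean is admissible [20].

## 4 Tilted Shrinkage

We measure the position of the data by the exponential tilt that carries its moments to an anchor $m\in\mathcal T$. For a finitely supported $Q$, consider the strictly convex problem
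$$\eta_m(Q)=(A_m(Q),c_m(Q))=\arg\min_{\eta\in V_Q}\ \log\mathbb E_Q\,e^{-\langle\eta,T-m\rangle}.\tag{1}$$

Fix a smooth $\chi:\mathcal T\to[0,1]$ that equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Fix also a probability measure $\nu$ on $\mathcal T$ that gives positive mass to every ball of $\mathcal T$ and to every ball of the subspace $\mathrm{Sym}_d\times\{0\}$. A mixture of the standard Gaussians on these two spaces will do. For $n\ge16$, set $K=\log\log n$ and $\tau=n^{-3/2}$.

**Definition 4.1 (Tilted shrinkage).** Let
$$\beta_m(Q)=\chi\big(\eta_m(Q)/K\big)^2\,\frac{c_m(Q)}{\tau+|c_m(Q)|^2},\qquad b_m(Q)=-(d-2)\det(H_Q)\,\beta_m(Q),$$
with $\beta_m(Q)=0$ if (1) has no solution. The tilted shrinkage estimator is
$$\tilde\theta=\hat\theta+\frac1n\int b_m(P_n)\,\nu(dm).$$

**Theorem 4.1.** Let $d\ge3$. For every $\lambda>0$ there are $\kappa>0$ and $n_0$ such that, for all $n\ge n_0$ and $P\in\mathcal P_\lambda$,
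$$\Delta_n(P)\le-\frac{\kappa}{n(1+n\mu_P^2)}.$$
In particular, tilted shrinkage dominates ERM.

**Remark 1.** The same bound holds if the integral is replaced by a single draw $m\sim\nu$. Computing the estimator then takes one smooth convex problem in $O(d^2)$ variables. We have not optimized $\kappa$ or $n_0$, and our bounds on them deteriorate quickly with $d$ and $1/\lambda$.

When $\mu_P=O(n^{-1/2})$, the gain has the same order as the excess risk itself. This is consistent with [18], because the correction becomes singular at $c_m=0$ as $n$ grows. For isotropic designs, the gain can be made arbitrarily close to the full James–Stein gain.

**Theorem 4.2.** Let $d\ge3$ and $\alpha=\nu(\{(I,0)\})$. Fix a distribution of $x$ with $\mathbb E xx^\top=I$. Let $y=x^\top h/\sqrt n+\xi$, where $\xi$ is a fixed centered sub-Gaussian variable, independent of $x$, with variance $\sigma^2>0$. Then, with $G\sim\mathcal N(0,I_d)$,
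$$\limsup_{n\to\infty}n\Delta_n\le-\frac\alpha2(d-2)^2\sigma^4\,\mathbb E|h+\sigma G|^{-2}.$$

At $h=0$ the right side is $-\alpha(d-2)\sigma^2/2$, while the excess risk of ERM is asymptotic to $d\sigma^2/(2n)$. Taking $\alpha$ near $1$ thus divides the excess risk there by nearly $d/2$, and Theorem 4.1 continues to hold.

### 4.1 A deterministic leave-one-out inequality

Both theorems follow from an inequality for individual datasets. Let $Q$ be the empirical distribution of $n+1$ points $z_0,\dots,z_n$, and let $Q^{(i)}$ be that of the points other than $z_i$. Call $Q$ *$\lambda$-regular* if it is nondegenerate and
$$\max_i|y_i|\le(\log n)^{2/3},\quad \mathbb E_Q|T|^4\le1/\lambda,\quad H_Q\succeq\lambda I,\quad \mathrm{Cov}_Q(T)\succeq\lambda I\text{ on }V_Q .$$
With $\hat\theta^{(i)}$ denoting ERM on $Q^{(i)}$, the change in leave-one-out error is
$$\mathrm{LOO}_m=\frac1{n+1}\sum_{i=0}^n\Big[\ell\big(\hat\theta^{(i)}+b_m(Q^{(i)})/n,\,z_i\big)-\ell\big(\hat\theta^{(i)},z_i\big)\Big].$$
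Finally, put
$$a_m=\frac{\chi(\eta_m(Q)/K)}{\sqrt{\tau+|c_m(Q)|^2}},\qquad\gamma(H)=(d-2)^2\det H\,\Big(1-\tfrac12\|H\|\det H\Big),$$
with $a_m=0$ if (1) has no solution.

**Lemma 4.1.** Let $d\ge3$ and $n\ge n_0(d,\lambda)$. For every $\lambda$-regular $Q$ and every $m\in\mathcal T$,
$$n^2\,\mathrm{LOO}_m\le-\gamma(H_Q)\,a_m^2+\frac CK(a_m^2+1).$$
Moreover, $\gamma(H_Q)\ge(1-2/e)(d-2)^2\det H_Q$.

The proof rests on two exact cancellations. First, tilting $Q$ by a coordinate of $x(y-x^\top\theta_Q)$ translates $c_m(Q)$ at unit speed, whatever $Q$ is. Stein's divergence calculation therefore applies to $c_m$ as it does to a Gaussian mean. Second, misspecification produces a term of unknown sign that couples residuals with leverage. The derivative of the factor $\det H_Q$ removes exactly this term.

## 5 Case Studies: When ERM Cannot Be Dominated

One family of distributions serves for both negative results. Let $\delta=1/(4d^2)$. Under $P_w$, for $w\in\mathbb R^d$, the covariate equals each basis vector $e_j$ with probability $\delta$ and equals $0$ otherwise. The label lies in $\{-1,1\}$, with
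$$\mathbb E[y\,|\,x=e_j]=u_j:=\tanh w_j,\qquad\mathbb E[y\,|\,x=0]=0 .$$
Then $\theta_{P_w}=u$, and the excess risk of $\theta$ is $\frac\delta2|\theta-u|^2$. For each compact $S\subset\mathbb R^d$, the distributions $P_w$ with $w\in S$ lie in a single $\mathcal P_\lambda$.

Let $O=(0,\infty)^d$. We call a sequence of estimators

- *safe* if $\limsup_n\sup_{w\in S}n^2\Delta_n(P_w)\le0$ for every compact $S\subset\mathbb R^d$;
- *ineffective* if $\int_S n^2|\Delta_n(P_w)|\,dw\to0$ for every compact $S\subset O$.

A dominating sequence is safe and is not ineffective.

### 5.1 Low dimension

**Theorem 5.1.** If $d\le2$, every safe sequence of estimators is ineffective. Hence ERM can be dominated if and only if $d\ge3$.

### 5.2 Robust optimization with a tuned radius

Fix $p\in[2,\infty]$ with conjugate exponent $q$, and consider the following methods.

- **(AT)** Adversarial training minimizes $\frac1n\sum_i\max_{\|x'-x_i\|_p\le\varepsilon}\ell(\theta,(x',y_i))$, with $\varepsilon\ge0$.
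- **(W)** Norm regularization minimizes $\sqrt{2L_{P_n}(\theta)}+\varepsilon\|\theta\|_q$ or $L_{P_n}(\theta)+\varepsilon\|\theta\|_q^q$, with $\varepsilon\ge0$. The first is Wasserstein robust regression [4]. The second includes ridge regression and the lasso.
- **(S)** Scalar shrinkage returns $(1-\varepsilon)\hat\theta$, with $\varepsilon\ge0$. This includes the James–Stein rule.
- **(KL)** Kullback–Leibler robust optimization minimizes $\varepsilon^{-1}\log\mathbb E_{P_n}e^{\varepsilon\ell(\theta,z)}$, with $\varepsilon\in\mathbb R$. Negative $\varepsilon$ gives an optimistic problem as in [13], and $\varepsilon=0$ means ERM.

**Theorem 5.2.** Fix any $d$ and any one of these methods. Let its radius be an arbitrary, possibly randomized, function of the sample. If the resulting sequence of estimators is safe, then it is ineffective. In particular, it does not dominate ERM.

**Remark 2.** The radius need not be small or depend smoothly on the data. The theorem therefore covers cross-validation, the bootstrap and plug-in estimates of the best radius.

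The proof follows the flow along the negative of the adversarial influence function. For Gaussian means the flow lines of ridge regression spread radially, and Stein's argument uses that spreading. For bounded labels, in the coordinates $w$, they stop spreading. The problem along each bundle of flow lines then behaves like a one-dimensional one.

## 6 Further Extensions

### 6.1 Exponential families and means

Let $z\in\mathbb R^d$ and $\ell(\theta,z)=\Lambda(\theta)-\theta^\top z$, where $\Lambda\in C^2(\mathbb R^d)$ and $0\prec\nabla^2\Lambda\preceq I$. After scaling, this covers maximum likelihood in any minimal exponential family with bounded sufficient statistic. It also covers mean estimation. We set $\hat\theta=0$ if the empirical minimizer does not exist or has norm above $n$.

Take $T(z)=z$ and $\eta=c$ in (1), and omit the determinant from $b_m$. Let $\nu$ have full support on $\mathbb R^d$ and an atom at some $m_0$.

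**Theorem 6.1.** Let $d\ge3$. For every $\lambda>0$ there are $\kappa>0$ and $n_0$, depending also on $\Lambda$, such that
$$\Delta_n(P)\le-\frac{\kappa}{n(1+n|\mathbb E_Pz-m_0|^2)}$$
whenever $n\ge n_0$, $\mathbb E_Pe^{\lambda|z|^2}\le2$, $\mathrm{Cov}_P(z)\succeq\lambda I$, and $L_P$ has a minimizer of norm at most $1/\lambda$.

Again the estimator does not depend on $\lambda$, and $P$ need not belong to the exponential family.

### 6.2 General losses with a known noise level

For a general loss the two exact cancellations are unavailable. If a lower bound on the gradient noise is known, the terms they would remove can be absorbed instead.

**Theorem 6.2.** Let $d\ge3$ and let $z$ range over a compact metric space. Suppose that $\ell$ and its $\theta$-derivatives up to order four are jointly continuous, and that $\nabla^2_\theta\ell\succeq\lambda I$. Write $\theta_P=\arg\min L_P$. There are an estimator and constants $\kappa>0$ and $n_0$, all depending only on $\ell$ and $\lambda$, such that
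$$\Delta_n(P)\le-\frac\kappa{n(1+n|\theta_P|^2)}$$
for all $n\ge n_0$ and all $P$ with $\mathrm{Cov}_P(\nabla_\theta\ell(\theta_P,z))\succeq\lambda I$.

This is weaker than dominance in the sense of Definition 3.1, because the estimator uses $\lambda$.

## 7 Conclusions and Future Work

Least squares can be improved at every nondegenerate distribution exactly when it has at least three parameters. The improvement requires choosing the direction of the correction from the data. Tuning the radius of a standard robust method does not suffice.

Two questions remain. The first is whether the dependence on $\lambda$ can be removed from the estimator in Theorem 6.2. The second is how small $n_0$ can be, and in particular whether a comparable guarantee holds when $d$ grows with $n$.

# Appendix

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

Fix $m$ and drop it from the notation. Write $V=V_Q$, $\Pi=\Pi_Q$, and $\operatorname{avg}_i$ for the average over $i=0,\dots,n$.

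We regard all functionals as functions of the weights placed on $z_0,\dots,z_n$. For positive weights, (1) has a solution exactly when $\Pi m$ is interior, in $V$, to the convex hull of the points $\Pi T(z_i)$. This condition does not depend on the weights. By the implicit function theorem, $b$ is therefore smooth in positive weights. Define
$$D_i\phi=\frac{d}{dt}\phi\big((1-t)Q+t\delta_{z_i}\big)\Big|_{t=0},\qquad F_i(Q')=\big(b(Q')^\top x_i\big)\big(y_i-x_i^\top\theta_{Q'}\big).$$

**Step 1: expansion.** We show that
$$n^2\,\mathrm{LOO}=\operatorname{avg}_iD_iF_i+\tfrac12b(Q)^\top H_Q\,b(Q)+O\big(n^{-1/4+o(1)}(a^2+1)\big).\tag{2}$$
Every factor $n^{o(1)}$ below is uniform in $m$, $i$ and the regular dataset.

Fix $i$ and put $Q_t=(1-t)Q+t\delta_{z_i}$ for $t\in[-1/n,0]$, so that $Q_{-1/n}=Q^{(i)}$. Along this segment the first two moments of $T$ change by at most $n^{-1+o(1)}$. Hence $V_{Q_t}=V$, $\mathrm{Cov}_{Q_t}(T)\succeq\frac\lambda2I$ on $V$, $H_{Q_t}\succeq\frac\lambda2I$, and $|\theta_{Q_t}|\le C$. In particular $\hat\theta^{(i)}=\theta_{Q^{(i)}}$, and expanding the square gives
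$$\mathrm{LOO}=\operatorname{avg}_i\Big[-\frac1nF_i(Q^{(i)})+\frac1{2n^2}\big(b(Q^{(i)})^\top x_i\big)^2\Big].\tag{3}$$

The vector $\eta(Q_t)$, when it exists, is the unique solution in $V$ of
$$\Psi(t,\eta):=\Pi\,\frac{\mathbb E_{Q_t}[Te^{-\langle\eta,T\rangle}]}{\mathbb E_{Q_t}[e^{-\langle\eta,T\rangle}]}=\Pi m .\tag{4}$$
For $|\eta|\le3K$ we have $|\langle\eta,T\rangle|\le CK(\log n)^{2/3}=o(\log n)$ on the data. The derivatives of $\Psi$ up to order two are thus at most $n^{o(1)}$. Also, $-\partial_\eta\Psi$ is the covariance of $T$ under a measure whose density with respect to $Q_t$ is at least $n^{-o(1)}$. It is therefore at least $n^{-o(1)}I$ on $V$.

Suppose that $\eta(Q_t)$ exists and has norm at most $2K$ for some $t$ in the segment. Otherwise $b$ vanishes on the whole segment, and the remainders estimated below are zero. Implicit differentiation gives $|\eta'|+|\eta''|\le n^{o(1)}$ while $|\eta|\le3K$. The segment has length $1/n$, so the solution continues over all of it with these bounds.

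Let $s_t=(\tau+|c(Q_t)|^2)^{1/2}$, $\chi_t=\chi(\eta(Q_t)/K)$ and $s=s_0$. Both $s_t$ and $\chi_t$ change by at most $n^{-1+o(1)}$, whereas $s\ge n^{-3/4}$. Thus, for large $n$,
$$s_t\ge s/2,\qquad \chi_t/s\le a+1 .$$
For $k\le2$, the $k$th derivative of $c\mapsto c/(\tau+|c|^2)$ is at most $C(\tau+|c|^2)^{-(k+1)/2}$. The first two $t$-derivatives of $\theta_{Q_t}$ and $\det H_{Q_t}$ are at most $n^{o(1)}$. The product rule now gives
$$|b|+|b'|\le n^{o(1)}\Big(\frac{\chi_t}{s^2}+\frac1s\Big)\le n^{3/4+o(1)}(a+1),$$
$$|F_i''|\le n^{o(1)}\Big(\frac{\chi_t^2}{s^3}+\frac{\chi_t}{s^2}+\frac1s\Big)\le n^{3/4+o(1)}(a^2+1).$$
Consequently,
$$|b(Q^{(i)})-b(Q)|\le n^{-1/4+o(1)}(a+1),$$
$$F_i(Q^{(i)})=F_i(Q)-\tfrac1nD_iF_i+O\big(n^{-5/4+o(1)}(a^2+1)\big).$$
We have $|b(Q)|\le Ca$, and the normal equations give $\operatorname{avg}_iF_i(Q)=0$. Substitution into (3) proves (2).

**Step 2: the two cancellations.** If $\eta(Q)$ does not exist, both main terms in (2) vanish and the inequality follows. Assume that it exists. Write $H=H_Q$ and $r_i=y_i-x_i^\top\theta_Q$, and define
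$$X_j\phi=\operatorname{avg}_i\,x_{ij}r_i\,D_i\phi,\qquad j=1,\dots,d .$$
Since $\operatorname{avg}_ix_{ij}r_i=0$, this is the derivative of $\phi$ at $t=0$ along the weights proportional to $e^{tx_{ij}r_i}$.

Differentiating the normal equations gives $D_i\theta_Q=H^{-1}x_ir_i$. Hence
$$\operatorname{avg}_iD_iF_i=\sum_jX_jb_j-\sum_jb_j\operatorname{avg}_i\big[x_{ij}r_i\,x_i^\top H^{-1}x_i\big].$$
Because $D_i\log\det H=x_i^\top H^{-1}x_i-d$, the last average equals $X_j\log\det H$. Therefore
$$\operatorname{avg}_iD_iF_i=\det H\sum_jX_j\Big(\frac{b_j}{\det H}\Big)=-(d-2)\det H\sum_jX_j\beta_j .\tag{5}$$

Next, $x_{ij}r_i=\langle\zeta_j,T(z_i)\rangle$ for
$$\zeta_j=\Big(-\tfrac12\big(e_j\theta_Q^\top+\theta_Qe_j^\top\big),\ e_j\Big).$$
By (4), multiplying the weights by $e^{t\langle\zeta_j,T\rangle}$ and normalizing replaces $\eta$ by $\eta+t\Pi\zeta_j$. Thus $|X_j\eta|\le C$, and nondegeneracy gives $X_jc=e_j$. It follows that
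$$\sum_jX_j\beta_j\ge\chi_0^2\Big(\frac d{s^2}-\frac{2|c|^2}{s^4}\Big)-\frac{C\chi_0}{Ks}\ge(d-2)a^2-\frac{Ca}K .$$
We also have $b^\top Hb\le(d-2)^2(\det H)^2\|H\|\,a^2$. Inserting these bounds and (5) into (2) proves the first claim.

**Step 3: positivity.** Let $h_1\ge\dots\ge h_d$ be the eigenvalues of $H$. Their sum is at most $d$. The arithmetic–geometric mean inequality, applied to the $d+1$ numbers $h_1/2,h_1/2,h_2,\dots,h_d$, gives
$$\|H\|\det H\le4\Big(\frac d{d+1}\Big)^{d+1}\le\frac4e .$$
This proves the lower bound on $\gamma$. ∎

### A.2 Proof of Theorem 4.1

We first locate the solution of (1).

**Lemma A.1.** There is $r=r(\lambda)>0$ such that the following hold for every $\lambda$-regular $Q$ and every $m$ with $|m-\mathbb E_QT|<r$.

1. The solution $\eta_m(Q)$ exists, and $|\eta_m(Q)|\le|m-\mathbb E_QT|/r<1$.
2. If $m=(M,0)$, then $|c_m(Q)|\le CU$, where $U=\sup_{|A|\le1}\big|\mathbb E_Q[e^{-x^\top Ax}xy]\big|$.

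*Proof.* Let $\eta\in V_Q$ with $|\eta|\le1$, let $t_0\in\{0,\mathbb E_QT\}$, and put $W=\langle\eta,T-t_0\rangle$. Then $\mathbb E_QW^2\ge\lambda|\eta|^2$ and $\mathbb E_Q|T-t_0|^4\le16/\lambda$. The event $|T-t_0|>6/\lambda$ thus contributes at most $\lambda|\eta|^2/2$ to $\mathbb E_QW^2$. Since $e^{-W}-1+W\ge\frac12W^2e^{-|W|}$,
$$\mathbb E_Q[e^{-W}-1+W]\ge2r|\eta|^2,\qquad r:=\min\{\tfrac12,\ \tfrac\lambda8e^{-6/\lambda}\}.\tag{6}$$

Take $t_0=\mathbb E_QT$. On the unit ball of $V_Q$, the objective in (1) is then at least $r|\eta|^2-|\eta|\,|m-\mathbb E_QT|$. It is convex, vanishes at $0$, and is positive on the unit sphere. So it has a minimizer in the unit ball, where its value is nonpositive. This proves part 1.

For part 2, write $\eta_m=(A,c)$ and $W=y\,c^\top x$. The point $(A,0)$ also lies in $V_Q$. Comparing objective values gives $\mathbb E_Q[e^{-x^\top Ax}(e^{-W}-1)]\le0$. Now use $e^{-x^\top Ax}\ge e^{-d}$, and (6) with $\eta=(0,c)$ and $t_0=0$:
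$$2re^{-d}|c|^2\le\mathbb E_Q[e^{-x^\top Ax}W]\le|c|\,U.\qquad∎$$

**Proof of the theorem.** Draw $z_0,\dots,z_n$ independently from $P\in\mathcal P_\lambda$. For a suitable $\lambda'=\lambda'(d,\lambda)$, let $\mathcal R$ be the event that $Q$ is $\lambda'$-regular. We claim that $\mathbb P(\mathcal R^c)=O(n^{-k})$ for every $k$, uniformly in $P$.

The bound on the labels fails with probability at most $2(n+1)e^{-\lambda(\log n)^{4/3}}$. All moments of $T$ are bounded uniformly on $\mathcal P_\lambda$. By Rosenthal's inequality [17], an average of $n+1$ independent centered variables with bounded $2k$th moments has $2k$th moment $O(n^{-k})$. So each empirical moment involved deviates by a fixed amount with probability $O(n^{-k})$. Finally, $V_Q\subseteq V_P$ almost surely, with equality once the two covariances are within $\lambda/2$ of each other. This proves the claim.

By convexity of $L_P$ and exchangeability,
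$$\Delta_n(P)\le\int\mathbb E[\mathrm{LOO}_m]\,\nu(dm).$$
We always have $|b_m|\le dn^{3/4}$ and $|\hat\theta|\le n$, so the second moment of $\mathrm{LOO}_m$ is polynomially bounded. By Cauchy–Schwarz, $\mathcal R^c$ contributes $O(n^{-3})$. Lemma 4.1 now gives
$$n^2\Delta_n(P)\le-\mathbb E\Big[\mathbf 1_{\mathcal R}\Big(\gamma(H_Q)-\frac CK\Big)\int a_m^2\,\nu(dm)\Big]+\frac CK .\tag{7}$$
For large $n$, we have $\gamma(H_Q)-C/K\ge\kappa$ on $\mathcal R$.

Let $\rho=\mu_P+n^{-1/2}$, which is at most $C$. Expanding the exponential gives
$$U\le\sum_{k\ge0}\frac1{k!}\big|\mathbb E_Q[(xx^\top)^{\otimes k}\otimes xy]\big| .$$
Separating mean and variance, the $k$th empirical mean has $L^2$ norm at most $d^{k+1/2}\big(\mu_P+\sqrt{\mathbb E y^2/n}\big)$. Hence $\mathbb EU^2\le C\rho^2$. By Markov's inequality, there is $C_0$ such that $\mathcal R\cap\{U\le C_0\rho\}$ has probability at least $1/2$.

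On this event $\mathbb E_QT$ is bounded. By compactness, balls of a fixed radius with bounded centers have $\nu$-mass bounded below, both in $\mathcal T$ and in $\mathrm{Sym}_d\times\{0\}$. With $r=r(\lambda')$, there are two cases.

- If $C_0\rho\ge r/2$, use the anchors with $|m-\mathbb E_QT|<r$. Part 1 of Lemma A.1 gives $a_m^2\ge1/2\ge\kappa/\rho^2$.
- If $C_0\rho<r/2$, use the anchors $(M,0)$ with $|M-H_Q|<r/2$. Since $|\mathbb E_Qxy|\le U<r/2$, both parts apply, and $a_m^2\ge1/(\tau+C\rho^2)\ge\kappa/\rho^2$.

In either case (7) yields $n^2\Delta_n(P)\le-\kappa/\rho^2+C/K$. As $\rho\le C$ and $K\to\infty$, the last term is absorbed for $n\ge n_0$. Since $\rho^2\le2(\mu_P^2+1/n)$, the theorem follows. ∎

### A.3 Proof of Theorem 4.2

These distributions are nondegenerate and share one space $V_P$. Their covariances of $T$ converge to the one with $h=0$. They therefore lie in a single $\mathcal P_\lambda$ for large $n$, and (7) applies.

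Let $m=(I,0)$. Then $|\mathbb E_QT-m|=O_p(n^{-1/2})$, so Lemma A.1 gives $|\eta_m|=O_p(n^{-1/2})$. Expand the $c$-component of (4), at $t=0$, around $\eta=0$. On $\mathcal R$,
$$\mathbb E_Qxy=\mathrm{Cov}_Q(xy,\,x^\top A_mx)+\mathrm{Cov}_Q(xy)\,c_m+O\big(|\eta_m|^2\log^2n\big).$$
The empirical cross-covariance of $xy$ and $xx^\top$ tends to zero, and $\mathrm{Cov}_Q(xy)\to\sigma^2I$, both in probability. By the central limit theorem, $\sqrt n\,\mathbb E_Qxy\Rightarrow h+\sigma G$. Hence $\sqrt n\,c_m\Rightarrow(h+\sigma G)/\sigma^2$.

Since $n\tau\to0$, it follows that $a_m^2/n\Rightarrow\sigma^4|h+\sigma G|^{-2}$. Also, $\gamma(H_Q)\to(d-2)^2/2$ in probability. Keep only the atom at $m$ in (7), divide by $n$, and apply Fatou's lemma. ∎

### A.4 Proof of Theorem 5.1

Let $f\ge0$ be smooth, compactly supported and not identically zero. Give $w$ the prior density proportional to $\pi=f^2$, and let $Z=\int f^2$. We include any internal randomness of the estimator $\theta$ in the data.

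Let $n_j$ count the samples with $x=e_j$, and let $\mathcal G$ be the event that $n_j\ge n\delta/2$ for all $j$. Its complement has exponentially small probability. Since the excess risk of ERM is bounded in this family, the gain on $\mathcal G^c$ is $o(n^{-2})$.

On $\mathcal G$, the coordinate $\hat\theta_j$ is the mean label in group $j$. The likelihood is proportional to $\exp\sum_jn_j(w_j\hat\theta_j-\log\cosh w_j)$. Integration by parts in $w_j$ gives
$$g:=\mathbb E[u\,|\,\text{data}]-\hat\theta=\mathbb E[\zeta\,|\,\text{data}],\qquad\zeta_j=\frac{\partial_j\log\pi(w)}{n_j}.$$
The posterior expected gain of $\theta$ over $\hat\theta$ is
$$\delta\Big[(\theta-\hat\theta)^\top g-\tfrac12|\theta-\hat\theta|^2\Big].$$

Set $\omega=(\hat\theta-\theta)/|\hat\theta-\theta|$ when $\mathcal G$ holds and this gain is positive, and $\omega=0$ otherwise. Then
$$\omega\ne0\ \Longrightarrow\ |\theta-\hat\theta|\le2|g| .\tag{8}$$
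Maximizing over the length of $\theta-\hat\theta$ bounds the gain on $\mathcal G$ by $\frac\delta2(\omega^\top g)_-^2$. By Jensen's inequality,
$$-\int n^2\Delta_n(P_w)f(w)^2dw\le\frac{\delta Z}2\,\mathbb E\big[\mathbf 1_{\mathcal G}\,(n\,\omega^\top\zeta)_-^2\big]+o(1).\tag{9}$$

On $\mathcal G$ we have $|n\zeta|\le(2/\delta)|\nabla\log\pi|$, and $Z\,\mathbb E|\nabla\log\pi|^2=4\int|\nabla f|^2<\infty$. Moreover, $n\zeta\to\nabla\log\pi/\delta$ in probability. By dominated convergence, the right side of (9) has limit superior at most $\frac2\delta\int|\nabla f|^2$.

If the estimator is safe, the positive part of $n^2\Delta_n$ tends to zero uniformly on the support of $f$. Hence
$$\limsup_n\int\big(n^2\Delta_n(P_w)\big)_-f(w)^2dw\le\frac2\delta\int|\nabla f|^2 .\tag{10}$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Take $f(w)=\varphi\big(\log(2+|w|^2)/R\big)$. For large $R$ it equals $1$ on any given compact set. For $d\le2$,
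$$\int|\nabla f|^2\le\frac C{R^2}\int_{|w|\le e^{R/2}}\frac{dw}{2+|w|^2}\le\frac CR .$$
Letting $R\to\infty$ in (10) shows that the estimator is ineffective. The last assertion follows with Theorem 4.1. ∎

### A.5 Proof of Theorem 5.2

By Theorem 5.1 we may assume $d\ge3$. For $w\in O$ and $u=\tanh w$, define a vector field $v(w)$ by
$$v_j=\begin{cases}(1-\delta|u|^2)\,(u_j/\|u\|_q)^{q-1}-\delta\|u\|_q\,u_j&\text{for (AT)},\\ u_j^{q-1}&\text{for (W)},\\ u_j&\text{for (S)},\\ u_j(1-u_j^2)&\text{for (KL)}.\end{cases}$$
Up to a positive factor, $-v$ is the derivative of the solution with respect to the radius at zero.

All components of $v$ are positive. For (AT), the bounds $q\le2$, $\delta|u|^2\le\frac14$ and $\delta\|u\|_q^2\le\frac14$ give $v_j\ge u_j/(2\|u\|_q)$. Write $\bar v=v/|v|$.

**Step 1: the direction of any small correction.** Fix $w\in O$. Consider any sequence of datasets and radii such that $\delta_j:=n_j/n\to\delta$ and $\hat\theta\to u$, and whose outputs satisfy $0\ne\hat\theta-\theta\to0$. We claim that $(\hat\theta-\theta)/|\hat\theta-\theta|\to\bar v(w)$. For (KL) the claim is up to sign.

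Eventually $\theta\in(0,1)^d$, where the objectives are differentiable. The claim is immediate for (S). For (W), stationarity says that the vector $\big(\delta_j(\hat\theta_j-\theta_j)\big)_j$ is a nonnegative multiple of $(\theta_j^{q-1})_j$, which proves the claim.

For (AT), Hölder's inequality shows that the inner maximum is $\frac12(|y-x^\top\theta|+\varepsilon\|\theta\|_q)^2$. The average absolute residual equals $1-\sum_k\delta_k\hat\theta_k\theta_k$. Stationarity therefore reads
$$\delta_j(\hat\theta_j-\theta_j)=\varepsilon\Big[\Big(1-\sum_k\delta_k\hat\theta_k\theta_k+\varepsilon\|\theta\|_q\Big)\Big(\frac{\theta_j}{\|\theta\|_q}\Big)^{q-1}-\delta_j\|\theta\|_q\hat\theta_j\Big].$$
The bracket is at least $v_j(w)-o(1)$, and the left side tends to zero. Hence $\varepsilon\to0$, and the bracket converges to $v_j(w)$.

For (KL), stationarity is equivalent to $\operatorname{artanh}\hat\theta_j-\operatorname{artanh}\theta_j=\varepsilon\theta_j$. The mean value theorem gives $\hat\theta_j-\theta_j=\varepsilon(v_j(w)+o(1))$. This proves the claim.

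**Step 2: a directional bound.** Use the notation of A.4, with $f$ supported in $O$. We have $\mathbb E[\mathbf 1_{\mathcal G}|g|^2]=O(n^{-2})$. By (8) and Step 1, the distance from $\omega$ to $\{0,\bar v(w)\}$ tends to zero in probability. For (KL), this set is replaced by $\{0,\pm\bar v(w)\}$. Dominated convergence in (9) then improves (10) to
$$\limsup_n\int\big(n^2\Delta_n(P_w)\big)_-f^2\,dw\le\frac2\delta\,\mathcal E(f),\qquad\mathcal E(f)=\int\frac{(v^\top\nabla f)_-^2}{|v|^2}\,dw .\tag{11}$$
For (KL), the numerator in $\mathcal E$ is $(v^\top\nabla f)^2$.

**Step 3: the flow does not spread.** Fix a compact $S\subset O$. Choose a smooth $\psi\ge0$, compactly supported in $O$, that equals $1$ near $S$. Constants may now depend on $\psi$ and on the method.

Let $\Phi_t$ be the flow of $\dot w=v(w)$ and $J_t$ its Jacobian determinant. The time set is $I=\mathbb R$ for (KL) and $I=[0,\infty)$ otherwise. We claim that
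$$J_t(w)\le C\,|v(\Phi_tw)|^2\qquad(t\in I,\ w\in\operatorname{supp}\psi).\tag{12}$$

For (AT), (W) and (S), choose $w_*>0$ with $\operatorname{supp}\psi\subset[w_*,\infty)^d$. On that set, $v$ is a smooth function of $u\in[\tanh w_*,1]^d$ whose components are bounded above and below by positive constants. The forward flow thus exists for all time, and each coordinate grows at least linearly. Furthermore,
$$|\operatorname{div}v|=\Big|\sum_j(1-u_j^2)\frac{\partial v_j}{\partial u_j}\Big|\le C\sum_je^{-2w_j}.$$
So $J_t=\exp\int_0^t(\operatorname{div}v)(\Phi_{t'}w)\,dt'$ is bounded, which proves (12).

For (KL), the coordinates evolve separately under a bounded Lipschitz field that vanishes at $0$. The flow exists in $O$ for all real $t$, and
$$J_t(w)=\prod_j\frac{v_j(\Phi_tw)}{v_j(w)}.$$
Since $0<v_j\le1$, we have $\prod_jv_j\le v_1v_2\le|v|^2$. This proves (12) again.

**Step 4: the prior.** For $R\ge1$, set
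$$f(w)=\int_I\varphi(t/R)\,\psi(\Phi_{-t}w)\,dt,\qquad N(w)=\int_{I\cap[-R,R]}\psi(\Phi_{-t}w)\,dt,$$
where $\psi\circ\Phi_{-t}$ is extended by zero outside $\Phi_t(O)$. The function $f$ is smooth and compactly supported in $O$. It satisfies $f\ge\kappa$ on $S$, with $\kappa$ independent of $R$.

Along a trajectory, $w_1$ increases, with speed bounded below on $\operatorname{supp}\psi$. Each trajectory therefore spends a bounded time in that set, so $N\le C$. Integration by parts in $t$ gives
$$v^\top\nabla f=\psi\,\mathbf 1_{\{I=[0,\infty)\}}+\frac1R\int_I\varphi'(t/R)\,\psi\circ\Phi_{-t}\,dt .$$
The first term is nonnegative, and it is absent for (KL). Thus the numerator in $\mathcal E(f)$ is at most $CN/R^2$ for every method. A change of variables and (12) give
$$\mathcal E(f)\le\frac C{R^2}\int_{I\cap[-R,R]}\int\psi(w)\frac{J_t(w)}{|v(\Phi_tw)|^2}\,dw\,dt\le\frac CR .$$
By (11), $\limsup_n\int_S(n^2\Delta_n)_-\le C/R$ for every $R$. The positive part vanishes in the limit by safety. Hence the estimator is ineffective. ∎

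### A.6 Proof of Theorem 6.1

Call $Q$ $\lambda'$-regular if $\max_i|z_i|\le(\log n)^{2/3}$, $\mathbb E_Q|z|^4\le1/\lambda'$ and $\mathrm{Cov}_Q(z)\succeq\lambda'I$.

The map $\nabla\Lambda$ is a homeomorphism onto an open set, and $\mathbb E_Pz$ lies in the compact image of the ball of radius $1/\lambda$. So, except with probability $O(n^{-k})$ for every $k$, the sample is regular and all leave-one-out minimizers exist and have norm at most $1+1/\lambda$. They satisfy $\nabla\Lambda(\hat\theta^{(i)})=\mathbb E_{Q^{(i)}}z$. Since $\nabla^2\Lambda\preceq I$,
$$\mathrm{LOO}_m\le\operatorname{avg}_i\Big[-\frac1nF_i(Q^{(i)})+\frac{|b(Q^{(i)})|^2}{2n^2}\Big],\qquad F_i(Q')=b(Q')^\top(z_i-\mathbb E_{Q'}z).$$

The remainder bounds in Step 1 of A.1 apply to this expression with $V=\mathbb R^d$. In Step 2, use $X_j=\operatorname{avg}_i(z_i-\mathbb E_Qz)_jD_i$. Then $X_jc=e_j$ by (4). Also $\operatorname{avg}_iD_i\mathbb E_Qz=0$, so $\operatorname{avg}_iD_iF_i=\sum_jX_jb_j$. Hence Lemma 4.1 holds with $\gamma=(d-2)^2/2$. The loss grows at most quadratically, so the exceptional event is negligible and (7) holds too.

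Let $\rho=|\mathbb E_Pz-m_0|+n^{-1/2}$. With probability at least $1/2$, the event above holds and $|\mathbb E_Qz-m_0|\le C_0\rho$. Part 1 of Lemma A.1 holds with the same proof. If $C_0\rho<r$, it gives $a_{m_0}^2\ge\kappa/\rho^2$. Otherwise it gives $a_m^2\ge1/2\ge\kappa/\rho^2$ on the ball of radius $r$ about $\mathbb E_Qz$. Inserting these bounds in (7) completes the proof. ∎

### A.7 Proof of Theorem 6.2

For any distribution $Q$, let $\theta_Q$ minimize $L_Q$, and put
$$g=\nabla_\theta\ell(\theta_Q,z),\qquad H_Q=\nabla^2L_Q(\theta_Q),\qquad\Sigma_Q=\mathbb E_Q\,gg^\top .$$
Let $s(\theta)=(\tau+|\theta|^2)^{1/2}$. Strong convexity and compactness give a constant $B$ with $s(\theta_Q)\le B$ for all $Q$. For constants $M,\alpha>0$ chosen below, define
$$\beta(\theta)=\frac{e^{Ms(\theta)}\,\theta}{s(\theta)^2},\qquad b(Q)=-\alpha\,\Sigma_Q^{-1}H_Q\,\beta(\theta_Q)$$
if $\Sigma_Q\succeq\frac\lambda4I$, and $b(Q)=0$ otherwise. The estimator is $\hat\theta+b(P_n)/n$.

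Let $Q$ be the empirical distribution of $n+1$ samples. Strong convexity gives
$$|\theta_Q-\theta_P|\le|\mathbb E_Q\nabla_\theta\ell(\theta_P,z)|/\lambda .$$
Hence $\mathbb E|\theta_Q-\theta_P|^2\le C/n$. By Hoeffding's inequality, $\Sigma_Q\succeq\frac\lambda2I$ except with exponentially small probability. The exceptional event is negligible because $|b|/n=O(n^{-1/4})$.

Work on this event. Write $s=s(\theta_Q)$ and $F_i(Q')=-b(Q')^\top\nabla_\theta\ell(\theta_{Q'},z_i)$. Along the segments $Q_t$ of A.1, the first two derivatives of $\theta_{Q_t}$, $H_{Q_t}$ and $\Sigma_{Q_t}^{-1}$ are bounded. So $s(\theta_{Q_t})\ge s/2$ and $|F_i''|=O(s^{-3})$. Since $\operatorname{avg}_iF_i(Q)=0$, Taylor expansion gives
$$n^2\,\mathrm{LOO}\le\operatorname{avg}_iD_iF_i+C_2\alpha^2e^{2MB}s^{-2}+O(n^{-1/4}s^{-2}).$$
Using $D_i\theta_Q=-H_Q^{-1}g_i$, and evaluating $\beta$ at $\theta_Q$,
$$\operatorname{avg}_iD_iF_i\le-\alpha\operatorname{tr}\big(\Sigma_Q^{-1}H_Q\,\nabla\beta\,H_Q^{-1}\Sigma_Q\big)+C_1\alpha|\beta|=-\alpha\big(\operatorname{div}\beta-C_1|\beta|\big).$$
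Here $C_1$ and $C_2$ do not depend on $M$ or $\alpha$.

For $d\ge3$,
$$\operatorname{div}\beta\ge\frac{e^{Ms}}{s^2}\Big(1+\frac{M|\theta_Q|^2}B\Big),\qquad C_1|\beta|\le\frac{e^{Ms}}{s^2}\Big(\frac12+\frac{C_1^2|\theta_Q|^2}2\Big).$$
Choose $M=C_1^2B/2$ and $\alpha=e^{-2MB}/(4C_2)$. Then $n^2\,\mathrm{LOO}\le-\alpha/(8s^2)$ for large $n$. By Markov's inequality, the event above and the bound $s^2\le C(|\theta_P|^2+1/n)$ hold together with probability at least $1/2$. Since $\Delta_n(P)=\mathbb E[\mathrm{LOO}]$, the theorem follows. ∎
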